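\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prob}{Problem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Ran}{Ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}^t}
\newcommand{\AM}{A_{\mathcal{M}}}
\newcommand{\PV}{\Pi_{\mathcal{V}}}
\newcommand{\lo}{\lambda^\circ}
\newcommand{\lh}{\widehat{\lambda}^t}
\newcommand{\ls}{\widetilde{\lambda}^t}
\newcommand{\lsc}{\widehat{\lambda}^t_{sc}}
\newcommand{\Ls}{\widetilde{\Lambda}^t}
\newcommand{\ms}{\widetilde{m}^t}

\title{Tightness, asymptotic distribution and coverage of\\ nonparametric posterior learning for emission tomography}
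\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goncharov, Barat and Dautremer proved conditional tightness of their posterior sampler for emission tomography, assuming that an estimator with certain almost sure properties exists. They conjectured that the penalized maximum likelihood estimator has these properties. We prove tightness around this estimator without the existence assumption, without the injectivity and non-expansiveness conditions on the MRI model, and for larger ranges of both tuning parameters. For smooth penalties the result includes the null space of the design. We find the asymptotic distribution, with an almost sure rate, and give a finite-sample bound which does not depend on the design or on the penalty. The conjecture itself is false: under an explicit geometric condition it holds, and otherwise no estimator has the required properties. Finally, in any seminorm, credible balls of level $1-\alpha$ enlarged by the factor $1+\sqrt2$ have asymptotic coverage at least $1-2\alpha$, up to an arbitrarily small tolerance. With any smaller factor the coverage can be arbitrarily close to zero.
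\end{abstract}

\section{Introduction}

In emission tomography (ET) a nonnegative image $\lambda$ of a tracer is reconstructed from photon counts collected during a time $t$. The counts are Poisson with mean $tA\lambda$, and the design $A$ is ill-conditioned or singular. To quantify the uncertainty, Goncharov, Barat and Dautremer \cite{GBD} adapted to this model the nonparametric posterior learning (NPL) of \cite{LWH,FLH}, a descendant of the weighted likelihood bootstrap \cite{NR}. Their sampler mixes the counts with pseudo-counts from an MRI-based model, perturbs the result, and minimizes a penalized negative log-likelihood. It has two parameters: the weight $\theta^t$ of the MRI model and the weight $\beta^t$ of the penalty.

We consider two problems left open in \cite{GBD}.

\begin{prob}\label{p1}
Prove tightness of the samples around a computable estimator, and find their asymptotic distribution.
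\end{prob}

\begin{prob}\label{p2}
Give frequentist guarantees for the resulting credible sets.
\end{prob}

The closest result on Problem~\ref{p1} is the main theorem of \cite{GBD} (Theorem~5 there). It assumes a well-specified model, an injective MRI design satisfying a non-expansiveness condition, $\theta^t=o(\sqrt{t/\log\log t})$ and $\beta^t=o(\sqrt t)$. It also assumes that there is a strongly consistent estimator whose normalized score is almost surely bounded. The conclusion is tightness around this estimator in identifiable directions. Conjecture~1 of \cite{GBD} asserts that the penalized maximum likelihood estimator (pMLE) qualifies.

Related work falls into three groups. For Bayesian posteriors, limits on the boundary were found by Bochkina and Green \cite{BG}, and by Brunel \cite{Br} for convex constraints and a nondegenerate Hessian. For point estimators, projections of Gaussian vectors onto cones go back to Chernoff \cite{Ch}; see also \cite{Ge}, and \cite{YY} for penalized estimation without identifiability. For the weighted bootstrap, Ng and Newton \cite{NN} treat the lasso, and Rosen and Xu \cite{RX} prove conditional normality under smooth equality constraints and an invertible Fisher information. Both works center at a strongly consistent estimator with additional properties. To our knowledge, no existing result gives almost sure conditional tightness with active inequality constraints and a singular design.

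On Problem~\ref{p2} the known results are mostly negative. The bootstrap is inconsistent on the boundary \cite{An} and for maps which are only directionally differentiable \cite{Du,FS}. The usual remedy is to change the resampling scheme.

Our contributions are the following.
\begin{enumerate}
\item The samples are conditionally tight around the pMLE, with no auxiliary estimator and with neither of the two conditions on the MRI design (Theorem~\ref{t:tight}, our main result). For smooth penalties, including the one used in \cite{GBD}, this holds for the whole image, for all $\beta^t=o(t)$ and all $\theta^t=O(\sqrt t)$. The range of $\theta^t$ is optimal, and a class of misspecified models is allowed.
\item In the observation space there is a non-asymptotic bound with absolute constants (Theorem~\ref{t:finite}).
\item We find the asymptotic distribution, including its component in $\ker A$ (Theorem~\ref{t:law}).
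\item We determine exactly when the conjecture holds. In all other cases the hypothesis of \cite[Theorem~5]{GBD} cannot be satisfied (Theorem~\ref{t:conj}).
\item Enlarging credible balls by $1+\sqrt2$ gives a coverage guarantee for the unmodified sampler, and this constant is sharp (Theorem~\ref{t:cover}).
\end{enumerate}
The method is to compare the sample with the pMLE through deterministic stability estimates. The main difficulty is to make these estimates uniform as $\beta^t/t\to0$, when the curvature along $\ker A$ disappears.

Section~\ref{s:prelim} describes the model and the sampler. Section~\ref{s:example} gives a counterexample to the conjecture. The stability estimates are in Section~\ref{s:stab} and the asymptotic results in Section~\ref{s:asymp}. Section~\ref{s:disc} discusses their limits. Proofs are collected in the Appendix.

\section{Preliminaries}\label{s:prelim}

\subsection{Notations}
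The relations $\succeq$, $\succ$ and square roots of vectors are understood componentwise. The norm $\|\cdot\|$ is Euclidean. For an index set $I$, we write $x_I$ for the subvector of $x$ and $A_I$ for the corresponding rows of $A$. If $J\subset\{1,\dots,p\}$, we identify $\R^J$ with the vectors of $\R^p$ supported in $J$. The gamma law with shape $k$ and unit scale is $\Gamma(k)$, and $\Gamma(0)$ is the point mass at zero. The metric projection onto a closed convex set $K$ is $P_K$. We put $\ell_t=\sqrt{\log\log t}$. Constants $c,C>0$ may change from line to line; they depend only on the designs, the true intensities and the penalty.

\subsection{Mathematical model for ET}
The design $A$ is a nonnegative $d\times p$ matrix with rows $a_i^T$ and without zero rows or columns. Rows correspond to lines of response (LORs) and columns to pixels. The data $Y_1^t,\dots,Y_d^t$ are independent homogeneous Poisson processes with intensity vector $\Lambda^*\in\R^d_+\setminus\{0\}$. The model is \emph{well-specified} if $\Lambda^*=A\lambda_*$ for some $\lambda_*\succeq0$. Put
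\[
I_0=\{i:\Lambda_i^*=0\},\qquad I_1=\{i:\Lambda_i^*>0\},\qquad J_0=\{j: a_{ij}>0\text{ for some }i\in I_0\},
\]
and let $\PV$ be the orthogonal projector onto $\mathcal V=\R^{J_0}$. For $y\in\R^d_+$ define
\[
L(\lambda\mid y,A)=\sum_{i=1}^d a_i^T\lambda-\sum_{i:\,y_i>0}y_i\log(a_i^T\lambda).
\]

Let $S^*$ be the set of minimizers of $L(\cdot\mid\Lambda^*,A)$ on $\R^p_+$. It is non-empty, convex and compact. By strict convexity of $-\log$, the vector $\mu^*=A_{I_1}\lambda\succ0$ is the same for all $\lambda\in S^*$. So is the gradient
\[
\nu^*=\sum_{i=1}^d a_i-\sum_{i\in I_1}\frac{\Lambda_i^*}{\mu_i^*}\,a_i .
\]
The Karush--Kuhn--Tucker (KKT) conditions give $\nu^*\succeq0$ and
\begin{equation}\label{e:Sstar}
S^*=\{\lambda\in\R^J_+:A_{I_1}\lambda=\mu^*\},\qquad\text{where } J=\{j:\nu^*_j=0\}.
\end{equation}

\begin{assumption}\label{a:model}
$\nu_j^*>0$ for all $j\in J_0$.
\end{assumption}

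Every well-specified model satisfies Assumption~\ref{a:model}, because then $\nu^*=\sum_{i\in I_0}a_i$. So does every misspecified model with $\Lambda^*\succ0$. The assumption implies that
\begin{equation}\label{e:I0}
A_{I_0}h=0\quad\text{for all }h\in\R^J.
\end{equation}

\subsection{Regularization penalty}
As in \cite{GBD}, the penalty $\varphi:\R^p\to\R$ is convex, and strictly convex on each translate of $\ker A$. For $b\ge0$ the penalized Kullback--Leibler (KL) projection of $y$ is
\[
S_b(y)=\argmin_{\lambda\succeq0}\,[L(\lambda\mid y,A)+b\varphi(\lambda)].
\]
Since $\varphi$ has an affine minorant, this set is non-empty for all $y$ when $b$ is small. If $\varphi$ is bounded below, it is non-empty for all $b$.

Under Assumption~\ref{a:model}, formulas \eqref{e:Sstar}, \eqref{e:I0} show that $S^*$ lies in a translate of $\ker A$. Hence
\[
\lo=\argmin_{\lambda\in S^*}\varphi(\lambda)
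\]
is unique. In the well-specified case $A\lo=A\lambda_*$, and $\lo$ is the limit of the samples found in \cite[Theorem~2]{GBD}. The next assumption is needed only for statements which involve $\ker A$.

\begin{assumption}\label{a:smooth}
Near $\lo$ the penalty is twice differentiable with Lipschitz Hessian, and $H=\nabla^2\varphi(\lo)$ is positive definite on $\ker A$. The penalty weight is strictly positive.
\end{assumption}

The penalty used in \cite{GBD} has the form $\sum w_{jj'}\psi(\lambda_j-\lambda_{j'})$ on a connected graph, with $\psi$ smooth and $\psi''>0$. Its Hessian vanishes only on constant images, and no nonzero constant image lies in $\ker A$. So it satisfies Assumption~\ref{a:smooth}.

\subsection{Multimodal data and the sampler}
The MRI data enter through a nonnegative matrix $\AM$ with $d$ rows. We require only that its columns, and its rows with indices in $I_1$, are nonzero. An \emph{MRI fit} of $y$ is a vector $m=\AM\lambda_{\mathcal M}$, where $\lambda_{\mathcal M}\succeq0$ minimizes $L(\cdot\mid y,\AM)$. Optimality under rescaling of $\lambda_{\mathcal M}$ gives
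\begin{equation}\label{e:mass}
\textstyle\sum_i m_i=\sum_i y_i .
\end{equation}
Let $m^*$ be an MRI fit of $\Lambda^*$. The vector $m^*_{I_1}\succ0$ is unique. By \eqref{e:mass}, so is the number
\[
\kappa=\sum_{i\in I_0}m_i^* .
\]
The non-expansiveness condition of \cite{GBD} says that $\kappa=0$. We do not assume it.

Let $\theta^t,\beta^t\ge0$ be deterministic. Algorithm~5 of \cite{GBD} produces a sample $\ls$ in three steps.
\begin{enumerate}
\item Draw $G_i'\sim\Gamma(Y_i^t)$ independently, and let $\ms$ be an MRI fit of $G'/t$.
\item Draw $G_i\sim\Gamma(Y_i^t+\theta^t\ms_i)$ independently, and put $\Ls=G/(t+\theta^t)$.
\item Return $\ls\in S_{\beta^t/t}(\Ls)$.
\end{enumerate}
The pMLE is $\lh\in S_{\beta^t/t}(Y^t/t)$. When a minimizer is not unique, any measurable selection may be used.

\section{A motivating example}\label{s:example}

Theorem~5 of \cite{GBD} requires a strongly consistent estimator $\lsc$ such that, almost surely,
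\begin{equation}\label{e:H}
\lsc\succeq0,\qquad
\limsup_{t\to\infty}\Big\|\sqrt t\sum_{i\in I_1}\frac{Y_i^t/t-a_i^T\lsc}{a_i^T\lsc}\,a_i\Big\|<\infty,\qquad
tA_{I_0}\lsc\to0 .
\end{equation}
It concludes that $t\PV(\ls-\lsc)$ tends to zero in conditional probability. It also concludes that the projection of $\sqrt t(\ls-\lsc)$ onto $\mathcal U=\mathcal V^\perp\cap\mathrm{Span}(A_{I_1}^T)$ is conditionally tight.

Consider three pixels, two LORs and one MRI segment:
\begin{equation}\label{e:ex}
A=\frac15\begin{pmatrix}1&1&1\\1&1&0\end{pmatrix},\qquad
\lambda_*=\Big(\frac52,\frac52,0\Big)^T,\qquad
\AM=\frac15\begin{pmatrix}3\\2\end{pmatrix},\qquad
\varphi(\lambda)=\|\lambda\|^2 .
\end{equation}
Here $\Lambda^*=(1,1)^T$, and with $\theta^t=\beta^t=1$ all the other hypotheses of that theorem hold. Since $a_1,a_2$ are linearly independent, \eqref{e:H} forces $a_i^T\lsc=Y_i^t/t+O(t^{-1/2})$. Positivity forces $a_1^T\lsc\ge a_2^T\lsc$. Hence $(Y_2^t-Y_1^t)/\sqrt t$ must be bounded above, which has probability zero by the law of the iterated logarithm. Thus no estimator satisfies \eqref{e:H}, and the conjecture is false.

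The example also shows why tightness should survive. For $b=0$ and $y\succ0$, the third coordinate of $S_b(y)$ equals $5(y_1-y_2)_+$. This function is not differentiable at $\Lambda^*$, but it is Lipschitz. So a perturbation of the data of order $t^{-1/2}$ moves it by $O(t^{-1/2})$, wherever the data happen to be.

\section{Stability of the penalized KL-projection}\label{s:stab}

\subsection{A global inequality and a finite-sample bound}
This subsection uses neither Assumption~\ref{a:model} nor Assumption~\ref{a:smooth}.

\begin{lem}\label{l:hell}
Let $A$ be any nonnegative matrix, $\varphi$ any convex function and $b\ge0$. If $\lambda\in S_b(y)$ and $\lambda'\in S_b(y')$ have finite objective values, then
\[
\sum_{i:\,y_i>0}y_i\bigg(\sqrt{\frac{a_i^T\lambda'}{a_i^T\lambda}}-1\bigg)^2\le2\,\big\|\sqrt{y'}-\sqrt y\big\|^2 .
\]
\end{lem}

The left-hand side is a Hellinger-type divergence of the kind introduced by Patilea \cite{Pa} for misspecified convex models. To apply the lemma to the sampler, define $D^t,\Delta^t\ge0$ by
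\[
(D^t)^2=\sum_{i:\,Y_i^t>0}Y_i^t\bigg(\sqrt{\frac{a_i^T\ls}{a_i^T\lh}}-1\bigg)^2,\qquad
(\Delta^t)^2=\Big(\frac{\theta^t}{t}\Big)^2\sum_{i:\,Y_i^t>0}\frac{(t\ms_i-Y_i^t)^2}{Y_i^t}+\theta^t\sum_{i:\,Y_i^t=0}\ms_i .
\]

\begin{theorem}[finite-sample concentration]\label{t:finite}
For all $t>0$ and all $\theta^t,\beta^t\ge0$ for which the minimizers exist,
\[
P\big(D^t>\sqrt{5d+4x}+\sqrt2\,\Delta^t\ \big|\ Y^t,\ms\big)\le e^{-x},\qquad x\ge0 .
\]
\end{theorem}

The bound does not involve $p$, the conditioning of $A$, the penalty or $\beta^t$. The term $\Delta^t$ measures the shift caused by the MRI model and vanishes if $\theta^t=0$. The order $\sqrt d$ cannot be improved: for the identity design, $\Lambda^*\succ0$ and $\theta^t=\beta^t=0$, the law of $4(D^t)^2$ tends to $\chi^2_d$.

\subsection{Local expansion}
Let Assumption~\ref{a:model} hold. Define a matrix $B$ with rows $B_i^T$, a vector $z(y)$ and a number $\omega(y)$ by
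\[
B_i=\frac{\sqrt{\Lambda_i^*}}{\mu_i^*}\,a_i,\qquad z_i(y)=\frac{y_i-\Lambda_i^*}{\sqrt{\Lambda_i^*}}\quad(i\in I_1),\qquad \omega(y)=\sum_{i\in I_0}y_i .
\]
By \eqref{e:I0}, $\R^J\cap\ker B\subset\ker A$. The feasible directions at $\lo$ and their images form the polyhedral cones
\[
T=\{h\in\R^J:h_j\ge0\text{ whenever }\lo_j=0\},\qquad K=BT .
\]

Under Assumption~\ref{a:smooth} put $g=\nabla\varphi(\lo)$. For $x\in K$ consider the linear program
\begin{equation}\label{e:LP}
\sigma(x)=\min\{g^Th:h\in T,\ Bh=x\},
\end{equation}
and let $R(x)$ be its solution with the smallest value of $h^THh$. Thus the gradient of the penalty chooses the unobserved part of $h$, and the Hessian breaks ties. For $b\ge0$ put
\[
x_b(z)=\argmin_{x\in K}\Big[\tfrac12\|x-z\|^2+b\sigma(x)\Big],\qquad \Psi(z,b)=R(x_b(z)).
\]

\begin{lem}\label{l:psi}
Under Assumptions~\ref{a:model} and~\ref{a:smooth} these maps are well defined. Moreover, $\|R(x)\|\le C\|x\|$, $\|x_b(z)-P_Kz\|\le Cb$, and $\Psi(sz,sb)=s\Psi(z,b)$ for $s>0$.
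\end{lem}

\begin{proposition}\label{p:local}
Let Assumption~\ref{a:model} hold. There are $\varepsilon_0,C>0$ with the following property. Let $y,y'\in\R^d_+$ be within $\varepsilon_0$ of $\Lambda^*$, let $0\le b\le\varepsilon_0$, and let $\lambda\in S_b(y)$, $\lambda'\in S_b(y')$. Then:
\begin{itemize}
\item[i)] $\lambda_j=0$ for $j\notin J\cup J_0$, and $C^{-1}\omega(y)\le\|\PV\lambda\|\le C\omega(y)$.
\item[ii)] $\|B(\lambda-\lo)-P_Kz(y)\|\le C\big(\|z(y)\|^2+b+\omega(y)\big)$.
\item[iii)] If Assumption~\ref{a:smooth} holds and $b>0$, then
\begin{align}
\|\lambda-\lambda'\|&\le C\big(\|z(y)-z(y')\|+\omega(y)+\omega(y')\big),\label{e:lip}\\
\|\lambda-\lo-\Psi(z(y),b)\|&\le C\big(\|z(y)\|^2+b^2+\omega(y)\big).\label{e:exp}
\end{align}
\item[iv)] If Assumption~\ref{a:smooth} holds, then $R$ is Lipschitz on $K$. Consequently $\Psi(\cdot,b')$ is Lipschitz uniformly in $b'\ge0$, and $\|\Psi(z,b')-R(P_Kz)\|\le Cb'$.
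\end{itemize}
\end{proposition}

For fixed $b$, estimates like \eqref{e:lip} belong to Robinson's theory of strong regularity \cite{Ro}, whose linearization scheme we follow. The point here is that $C$ does not depend on $b$, although the curvature along $\ker A$ is only of order $b$. No strict complementarity is required for the pixels in $J$.

\section{Asymptotic analysis of the algorithm}\label{s:asymp}

\subsection{Convergence for conditional probabilities}
Let $\F$ be the $\sigma$-algebra generated by the data up to time $t$.

\begin{definition}
We write $U^t=O_{cp}(c_t)$ if, for almost every trajectory of the data,
\[
\lim_{M\to\infty}\limsup_{t\to\infty}P(\|U^t\|>Mc_t\mid\F)=0 .
\]
We call $U^t$ conditionally tight (as $t\to\infty$) if $U^t=O_{cp}(1)$. We write $U^t=o_{cp}(1)$ if $P(\|U^t\|>\varepsilon\mid\F)\to0$ almost surely for each $\varepsilon>0$.
\end{definition}

The normalized data $Z^t=\sqrt t\,z(Y^t/t)$ converge in law to a standard Gaussian vector, and $\|Z^t\|=O(\ell_t)$ almost surely. We also use
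\[
n_t=\theta^t\Big(\kappa+\frac{\ell_t}{\sqrt t}\Big),
\]
which bounds the order of the number of pseudo-photons placed in LORs of zero intensity.

\subsection{Tightness}

\begin{theorem}[tightness around the pMLE]\label{t:tight}
Let Assumption~\ref{a:model} hold, and let $\beta^t=o(t)$ and $\theta^t=O(\sqrt t)$.
\begin{itemize}
\item[i)] Almost surely $\PV\lh=0$ for large $t$, and $t\PV(\ls-\lh)=O_{cp}(n_t)$.
\item[ii)] If $\beta^t=O(\sqrt t)$ or $n_t=O(1)$, then $\sqrt t\,A(\ls-\lh)$ is conditionally tight.
\item[iii)] If Assumption~\ref{a:smooth} holds, then the whole vector $\sqrt t(\ls-\lh)$ is conditionally tight.
\end{itemize}
The condition on $\theta^t$ is optimal. Suppose that $\beta^t=O(\sqrt t)$, $\theta^t=o(t)$ and $\limsup\theta^t/\sqrt t=\infty$. If $\kappa>0$ or $P_Kz(m^*)\ne0$, then $\sqrt t\,A(\ls-\lh)$ is not conditionally tight.
\end{theorem}

In the setting of \cite[Theorem~5]{GBD} we have $\kappa=0$ and $\theta^t=o(\sqrt t/\ell_t)$, so $n_t\to0$. Since $\mathcal U\subset\mathrm{Span}(A^T)$, parts (i) and (ii) give both conclusions of that theorem for the pMLE, without \eqref{e:H}. The condition in the last sentence of Theorem~\ref{t:tight} says that the MRI model has a bias which the reconstruction can detect.

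\begin{remark}
The experiments in \cite{GBD} take $\theta^t$ proportional to $t$, and then the center must be moved. Suppose that $\Lambda^*\succ0$ and that $\varphi$ is bounded below. Let $\widehat m^t$ be the MRI fit of $Y^t/t$, let $y^t=(Y^t+\theta^t\widehat m^t)/(t+\theta^t)$, and let $\overline\lambda^t\in S_{\beta^t/t}(y^t)$. Lemma~\ref{l:hell} for $\AM$ gives $\widehat m^t\to m^*\succ0$ and $\ms-\widehat m^t=O_{cp}(t^{-1/2})$. By Chebyshev's inequality, $\Ls-y^t=O_{cp}(t^{-1/2})$. Lemma~\ref{l:hell} for $A$ then gives $a_i^T\ls/a_i^T\overline\lambda^t=1+O_{cp}(t^{-1/2})$ for all $i$, with no restriction on $\theta^t$ or $\beta^t$.
\end{remark}

\subsection{The asymptotic distribution}
Put
\[
r_t=\frac{\log\log t}{\sqrt t}+\frac{(\theta^t)^2+(\beta^t)^2}{t^{3/2}}+\frac{\kappa\theta^t}{\sqrt t}.
\]

\begin{theorem}[asymptotic distribution]\label{t:law}
Let Assumption~\ref{a:model} hold and let $\theta^t,\beta^t=o(t)$. There are random vectors $\xi^t$, standard Gaussian given $\F$ for all large $t$, such that the following holds with
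\[
\widetilde Z^t=Z^t+\xi^t+\frac{\theta^t}{\sqrt t}\,z(m^*).
\]
\begin{itemize}
\item[i)] Almost surely $\sqrt t\,B(\lh-\lo)=P_KZ^t+O(r_t+\beta^t/\sqrt t)$, and
\[
\sqrt t\,B(\ls-\lo)=P_K\widetilde Z^t+O_{cp}(r_t+\beta^t/\sqrt t).
\]
\item[ii)] Under Assumption~\ref{a:smooth}, almost surely $\sqrt t(\lh-\lo)=\Psi(Z^t,\beta^t/\sqrt t)+O(r_t)$, and
\[
\sqrt t(\ls-\lo)=\Psi(\widetilde Z^t,\beta^t/\sqrt t)+O_{cp}(r_t).
\]
\item[iii)] Let $\theta^t,\beta^t=o(\sqrt t)$. The conditional law of $\sqrt t\,B(\ls-\lh)$ converges weakly to a non-random limit, almost surely, if and only if $K$ is a linear subspace. The limit is then the standard Gaussian law on $K$.
\end{itemize}
\end{theorem}

If $\kappa=0$, the error in (ii) tends to zero for all $\theta^t,\beta^t=o(t^{3/4})$. It is of order $t^{-1/2}\log\log t$ when, in addition, both parameters are $O(\sqrt t)$. The dichotomy in (iii) is an almost sure form, for this sampler, of the phenomenon described in \cite{Du,FS}.

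\subsection{The conjecture on the centering term}

\begin{theorem}\label{t:conj}
Let the model be well-specified and let $\beta^t=O(\sqrt t)$.
\begin{itemize}
\item[i)] If $K\ne\Ran B$, then for almost every trajectory no family $\lsc$ satisfies \eqref{e:H}.
\item[ii)] If $K=\Ran B$, then the pMLE is strongly consistent on $\mathcal U\oplus\mathcal V$ and satisfies \eqref{e:H}. Any other estimator satisfying \eqref{e:H} obeys $\sqrt t\,A(\lsc-\lh)=O(1)$ and $t\PV(\lsc-\lh)\to0$ almost surely.
\end{itemize}
\end{theorem}

By the last sentence, Theorem~\ref{t:tight} contains \cite[Theorem~5]{GBD} for every admissible center. The condition $K=\Ran B$ is restrictive. For example, if $A_{I_1}$ is injective, it means that $T=\R^p$, that is, $\lambda_*\succ0$. In that case a single pixel without tracer makes \eqref{e:H} impossible.

\subsection{Coverage of credible sets}
Let $\rho$ be a seminorm on $\R^p$. The choice $\rho(h)=|w^Th|$ gives intervals for a pixel or a regional mean, and $\rho(h)=\max_j|h_j|$ gives simultaneous bands. For $\alpha\in(0,1)$ the credible radius is
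\[
q^t_\alpha=\inf\{q:P(\rho(\ls-\lh)\le q\mid\F)\ge1-\alpha\}.
\]
For $c,\varepsilon>0$ define the enlarged credible set
\[
\mathcal C^t(c,\varepsilon)=\{\lambda:\rho(\lambda-\lh)\le c\,q_\alpha^t+\varepsilon/\sqrt t\}.
\]
The tolerance $\varepsilon$ takes care of atoms in the limit law, as in \cite{AS}.

\begin{theorem}[coverage]\label{t:cover}
Let $\theta^t,\beta^t=o(\sqrt t)$, $\alpha\in(0,1)$ and $\varepsilon>0$.
\begin{itemize}
\item[i)] Let Assumption~\ref{a:model} hold. Suppose that $\rho$ vanishes on $\ker A$ or that Assumption~\ref{a:smooth} holds. Then
\[
\liminf_{t\to\infty}P\big(\lo\in\mathcal C^t(1+\sqrt2,\varepsilon)\big)\ge1-2\alpha .
\]
\item[ii)] Let $0<c<1+\sqrt2$ and $\delta>0$. There are a well-specified model with $\lo=\lambda_*$ and a seminorm $\rho(h)=|w^Th|$ vanishing on $\ker A$ such that
\[
\limsup_{t\to\infty}P\big(\lambda_*\in\mathcal C^t(c,\varepsilon)\big)\le\delta .
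\]
\end{itemize}
\end{theorem}

If the model is well-specified and $\rho$ vanishes on $\ker A$, then $\lo$ may be replaced by $\lambda_*$ in (i). The functional in (ii) is the total activity of a large region without tracer. In particular, ordinary credible intervals ($c=1$) for such a quantity can almost always miss it.

The constant has a simple origin. Asymptotically the error of a sample has the law of $\sqrt2$ times the error of the pMLE. If the error consists mostly of bias caused by the constraints, the distance between the sample and the pMLE reveals only the fraction $\sqrt2-1=(1+\sqrt2)^{-1}$ of it.

\section{Discussion}\label{s:disc}

The pMLE is a correct center for the NPL posterior, as expected in \cite{GBD}. The reason is the Lipschitz stability of the reconstruction, which persists when the normalized score is unbounded. The non-expansiveness condition improves the rate on $\mathcal V$, but tightness at the rate $\sqrt t$ does not need it.

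Some limitations remain. Except in Lemma~\ref{l:hell} and Theorem~\ref{t:finite}, the dimensions are fixed and the constants depend on the design. Theorem~\ref{t:cover} is pointwise in $\Lambda^*$, and we do not claim that the level $1-2\alpha$ is optimal. We have not treated $\ker A$ for non-smooth penalties, nor the limit law for misspecified models which violate Assumption~\ref{a:model}.

\appendix

\section{Classical results used in the proofs}

\paragraph{Hoffman's bound \cite{Ho}.} Let $Q$ be a polyhedral cone and $M$ a linear map. There is $C$ such that for all $u\in Q$ and $v\in MQ$ one can find $u'\in Q$ with $Mu'=v$ and $\|u'-u\|\le C\|Mu-v\|$. In particular, each $v\in MQ$ has a preimage in $Q$ of norm at most $C\|v\|$.

\paragraph{Law of the iterated logarithm.} For each unit vector $e$, almost surely $\limsup_{t\to\infty}e^TZ^t/\ell_t=\sqrt2$.

\paragraph{Berry--Esseen bound.} Let $F_k$ and $\Phi$ be the distribution functions of $\Gamma(k)$ and of the standard normal law. For $k\ge1$,
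\[
\sup_x|F_k(k+x\sqrt k)-\Phi(x)|\le C/\sqrt k .
\]
This is the usual bound, applied to a sum of $\lfloor k\rfloor$ independent gamma variables with a common shape in $[1,2]$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{l:hell}}
\begin{proof}
Put $\mu=A\lambda$ and $\mu'=A\lambda'$. The derivative of the first objective at $\lambda$ in the direction $\lambda'-\lambda$ is nonnegative. By convexity of $\varphi$,
\[
\sum_i(\mu_i'-\mu_i)-\sum_{y_i>0}y_i\Big(\frac{\mu_i'}{\mu_i}-1\Big)+b\big(\varphi(\lambda')-\varphi(\lambda)\big)\ge0 .
\]
Add the same inequality with the roles exchanged. The penalty cancels, and we obtain
\begin{equation}\label{e:mono}
\sum_{y_i>0}y_i\Big(\frac{\mu_i'}{\mu_i}-1\Big)+\sum_{y_i'>0}y_i'\Big(\frac{\mu_i}{\mu_i'}-1\Big)\le0 .
\end{equation}
Let $u_i$ be the contribution of the index $i$ to the left-hand side of the lemma, and $v_i$ its contribution to \eqref{e:mono}. It suffices to show that $u_i-v_i\le2(\sqrt{y_i}-\sqrt{y_i'})^2$.

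For $y_i>0$ put $s=\sqrt{\mu_i'/\mu_i}$. If also $y_i'>0$, the inequality of arithmetic and geometric means gives
\[
u_i-v_i=2y_i+2y_i'-\big(y_is+y_is+y_i'+y_i's^{-2}\big)\le2y_i+2y_i'-4\sqrt{y_iy_i'} .
\]
If $y_i>0=y_i'$, then $u_i-v_i=2y_i(1-s)\le2y_i$. If $y_i=0$, then $u_i-v_i=-v_i\le y_i'$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:finite}}
\begin{proof}
Condition on $Y^t$ and $\ms$, and put $k=Y^t+\theta^t\ms$. Lemma~\ref{l:hell} and the triangle inequality give
\[
\frac{D^t}{\sqrt2}\le\big\|\sqrt{t\Ls}-\sqrt{Y^t}\big\|\le\big\|\sqrt G-\sqrt k\big\|+\Big\|\sqrt{tk/(t+\theta^t)}-\sqrt{Y^t}\Big\| .
\]
We have $tk/(t+\theta^t)-Y^t=\theta^t(t\ms-Y^t)/(t+\theta^t)$, and $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$ for $v>0$. Hence the last norm is at most $\Delta^t$.

If $k_i=0$, then $G_i=0$. If $k_i>0$, the Chernoff exponent of $\Gamma(k_i)$ at $u>0$ is
\[
u-k_i-k_i\log(u/k_i)\ge(\sqrt u-\sqrt{k_i})^2,
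\]
because $\log v\le2(\sqrt v-1)$. Therefore $P((\sqrt{G_i}-\sqrt{k_i})^2>s)\le2e^{-s}$ for $s>0$. Integration gives $\mathbb E\exp\{(\sqrt{G_i}-\sqrt{k_i})^2/2\}\le3$. By independence and Markov's inequality,
\[
P\big(2\|\sqrt G-\sqrt k\|^2>5d+4x\big)\le3^de^{-5d/4-x}\le e^{-x}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{l:psi}}
\begin{proof}
If $h\in T\cap\ker B$, then $\lo+sh\in S^*$ for small $s>0$ by \eqref{e:Sstar}. Hence $g^Th\ge0$. So the feasible program \eqref{e:LP} has no descending recession direction, and its minimum is attained. The function $\sigma$ is convex and positively homogeneous. Hoffman's bound moves a solution for $x$ to a feasible point for $x'$ at distance at most $C\|x-x'\|$. Thus $\sigma$ is Lipschitz on $K$, and $x_b(z)$ is well defined.

The form $\|Bh\|^2+h^THh$ is positive definite on $\R^J$, since $H$ is positive semidefinite and $\R^J\cap\ker B\subset\ker A$. Its first term is constant on the solution set of \eqref{e:LP}, so $R(x)$ exists and is unique. Hoffman's bound for the map $h\mapsto(Bh,g^Th)$ gives a solution $h'$ of \eqref{e:LP} with $\|h'\|\le C\|x\|$. Therefore
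\[
c\|R(x)\|^2\le\|x\|^2+R(x)^THR(x)\le\|x\|^2+h'^THh'\le C\|x\|^2 .
\]
Next, for $x=x_b(z)$,
\[
\tfrac12\|x-P_Kz\|^2\le\tfrac12\|x-z\|^2-\tfrac12\|P_Kz-z\|^2\le b\big(\sigma(P_Kz)-\sigma(x)\big)\le Cb\|x-P_Kz\| .
\]
Homogeneity of $\Psi$ follows from the definitions.
\end{proof}

\subsection{Proof of Proposition~\ref{p:local}}
The uniformity in $b$ comes from the following lemma, proved in the next subsection. A pair $(x,\nu)$ is called \emph{complementary} if $x\succeq0$, $\nu\succeq0$ and $\nu^Tx=0$.

\begin{lem}\label{l:lcp}
Let $B$ be a matrix, and let $H$ be a symmetric positive semidefinite matrix which is positive definite on $\ker B$. There is $C=C(B,H)$ with the following property. If $0<b\le1$, the pairs $(x,\nu)$, $(x',\nu')$ are complementary, and
\[
\nu'-\nu=(B^TB+bH)(x'-x)+B^Te+bf,
\]
then $\|x'-x\|\le C(\|e\|+\|f\|)$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{p:local}]
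\emph{Step 1: localization.} Let $(y,b)\to(\Lambda^*,0)$ and $\lambda\in S_b(y)$. For small $b$ the objective is bounded below by $c\|\lambda\|-C$, and it is bounded above at $(1,\dots,1)^T$. So $\lambda$ stays bounded.

Let $\overline\lambda$ be a limit point. For $i\in I_0$ the logarithmic terms of the objective are at least $-Cy_i$, which tends to zero. Hence $L(\overline\lambda\mid\Lambda^*,A)\le L(u\mid\Lambda^*,A)$ for every $u\succ0$, and $\overline\lambda\in S^*$. In particular $A\lambda\to A\lo$.

If $b>0$, then $\lambda$ minimizes $\varphi$ on $\{u\succeq0:Au=A\lambda\}$. By Hoffman's bound these sets contain points tending to $\lo$, so $\varphi(\overline\lambda)\le\varphi(\lo)$. Thus $\lambda\to\lo$ when $b$ stays positive.

\emph{Step 2: proof of (i).} By the KKT conditions, $\lambda$ is complementary to
\[
\nu=\sum_ia_i-\sum_{y_i>0}\frac{y_ia_i}{a_i^T\lambda}+b\zeta
\]
for some $\zeta\in\partial\varphi(\lambda)$. Subgradients are locally bounded, so Step~1 gives
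\[
\nu_j=\nu_j^*+o(1)-\sum_{i\in I_0,\ y_i>0}\frac{y_ia_{ij}}{a_i^T\lambda}.
\]
For $j\notin J\cup J_0$ the last sum vanishes and $\nu_j^*>0$, so $\lambda_j=0$. Now multiply by $\lambda_j$ and sum over $j\in J_0$. The rows $a_i$, $i\in I_0$, are supported in $J_0$, so
\[
\sum_{j\in J_0}(\nu_j^*+o(1))\lambda_j=\omega(y).
\]
Together with Assumption~\ref{a:model} this proves (i).

\emph{Step 3: approximate solutions.} In Steps~3--5 Assumption~\ref{a:smooth} holds and $b>0$. Define
\[
E_i(u,y)=\sqrt{\Lambda_i^*}-\frac{\mu_i^*\,y_i}{\sqrt{\Lambda_i^*}\;a_i^Tu},\qquad i\in I_1 .
\]
This map is smooth near $(\lo,\Lambda^*)$, and
\begin{equation}\label{e:E}
E(u,y)=B(u-\lo)-z(y)+O\big(\|u-\lo\|^2+\|z(y)\|^2\big).
\end{equation}
Since $\nu^*_J=0$ and $J\cap J_0=\emptyset$, the vector $\nu$ of Step~2 satisfies $\nu_J=[B^TE(\lambda,y)+b\nabla\varphi(\lambda)]_J$.

Call $x\in\R^J$ an \emph{$\epsilon$-solution} for $(y,b)$ if it is complementary to
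\[
\big[B^T(E(x,y)+e)+b(\nabla\varphi(x)+f)\big]_J
\]
for some $e,f$ with $\|e\|+\|f\|\le\epsilon$. We claim that any two $\epsilon$-solutions $x,x'$ satisfy
\begin{equation}\label{e:approx}
\|x'-x\|\le C\epsilon,
\end{equation}
provided that $b\le1$ and that $x,x'$ and $y$ lie in small neighborhoods of $\lo$ and $\Lambda^*$ which do not depend on $b$.

Indeed, given $\delta>0$, we can choose the neighborhoods so that
\[
\|E(x',y)-E(x,y)-B(x'-x)\|+\|\nabla\varphi(x')-\nabla\varphi(x)-H(x'-x)\|\le\delta\|x'-x\| .
\]
Apply Lemma~\ref{l:lcp} to the restrictions of $B$ and $H$ to $\R^J$. It gives $\|x'-x\|\le C(2\epsilon+\delta\|x'-x\|)$. Taking $\delta=1/(2C)$ proves \eqref{e:approx}.

By (i), $\|\lambda-\lambda_J\|\le C\omega(y)$. Hence $\lambda_J$ is a $C\omega(y)$-solution for $(y,b)$. Similarly, $\lambda_J'$ is a $C(\omega(y')+\|z(y)-z(y')\|)$-solution for the same $(y,b)$. Both are close to $\lo$ by Step~1. So \eqref{e:approx} implies \eqref{e:lip}.

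\emph{Step 4: proof of \eqref{e:exp}.} Put $z=z(y)$, $s=\|z\|+b$ and $h=\Psi(z,b)$. By Lemma~\ref{l:psi}, $\|h\|\le Cs$. Hence $\lo+h\succeq0$ for small $s$, and $\lo+h$ is complementary to every element of the cone
\[
\mathcal N(h)=\{\nu\in\R^J_+:\nu_j=0\text{ whenever }\lo_j>0\text{ or }h_j>0\}.
\]

The vector $h$ minimizes $\frac12\|Bu-z\|^2+bg^Tu$ over $u\in T$. Therefore
\[
\nu^1=[B^T(Bh-z)+bg]_J\in\mathcal N(h).
\]
It also minimizes $\frac12u^THu$ over $\{u\in T:Bu=Bh,\ g^Tu\le g^Th\}$. Therefore there are a vector $\eta$ and a number $\gamma\ge0$ such that
\[
\nu^2=[Hh+B^T\eta+\gamma g]_J\in\mathcal N(h).
\]
Apply Hoffman's bound to the map $(\eta,\gamma,\nu)\mapsto\nu-[B^T\eta+\gamma g]_J$ on $\R^{I_1}\times\R_+\times\mathcal N(h)$. There are only finitely many cones $\mathcal N(h)$, so we may assume that $\|\eta\|+\gamma\le C\|h\|\le Cs$.

For small $s$ we have $\gamma\le1$. Then $\mathcal N(h)$ contains
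\[
(1-\gamma)\nu^1+b\nu^2=\big[B^T(Bh-z+e_0)+b(g+Hh)\big]_J,\qquad e_0=b\eta-\gamma(Bh-z).
\]
Here $\|e_0\|\le Cs^2$. Moreover, $E(\lo+h,y)=Bh-z+O(s^2)$ by \eqref{e:E}, and $\nabla\varphi(\lo+h)=g+Hh+O(s^2)$. Thus $\lo+h$ is a $Cs^2$-solution for $(y,b)$. Comparing it with $\lambda_J$ by \eqref{e:approx} proves \eqref{e:exp}.

\emph{Step 5: proof of (iv).} Fix $z,z'$ and $b'>0$. For small $s>0$ choose $y,y'$ vanishing on $I_0$ with $z(y)=sz$ and $z(y')=sz'$. Apply \eqref{e:lip} and \eqref{e:exp} with $b=sb'$, divide by $s$, and let $s\to0$. By homogeneity,
\[
\|\Psi(z,b')-\Psi(z',b')\|\le C\|z-z'\|,
\]
with $C$ independent of $b'$.

Let $x\in K$ and $h=R(x)$. Optimality in \eqref{e:LP} gives $\eta$ with $[g-B^T\eta]_J\in\mathcal N(h)$. Then $h$ satisfies the KKT conditions for minimizing $\frac12\|Bu-x-b'\eta\|^2+b'g^Tu$ over $u\in T$. So $x_{b'}(x+b'\eta)=x$, and $R(x)=\Psi(x+b'\eta,b')$ for every $b'>0$. For two points of $K$ this gives
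\[
\|R(x)-R(x')\|\le C\|x-x'+b'(\eta-\eta')\| .
\]
Letting $b'\to0$ shows that $R$ is Lipschitz. The rest of (iv) follows from Lemma~\ref{l:psi} and from $\Psi(z,0)=R(P_Kz)$.

\emph{Step 6: proof of (ii).} We no longer use Assumption~\ref{a:smooth}. Take $u\in S_0(y)$. By Hoffman's bound and (i), there is $u'\succeq0$ with $Au'=Au$ and
\[
\|u'-\lambda\|\le C\|A(\lambda-u)\|\le C\big(\|B(\lambda-u)\|+\omega(y)\big).
\]
The terms of $L$ with $i\in I_1$ are uniformly strongly convex in $a_i^T\lambda$ on bounded sets, and the other terms are convex. The optimality of $u$ and $\lambda$, and the local Lipschitz continuity of $\varphi$, give
\begin{align*}
c\|B(\lambda-u)\|^2&\le L(\lambda\mid y,A)-L(u\mid y,A)\le b\big(\varphi(u')-\varphi(\lambda)\big)\\
&\le Cb\big(\|B(\lambda-u)\|+\omega(y)\big).
\end{align*}
Hence
\begin{equation}\label{e:pen}
\|B(\lambda-u)\|\le C(b+\omega(y)).
\end{equation}

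Now consider the auxiliary penalty $\frac12\|\cdot-\lo\|^2$. It has the same $\lo$, $T$ and $K$, and it satisfies Assumption~\ref{a:smooth} with $g=0$. For this penalty $B\Psi(z,b)=P_Kz$. Apply \eqref{e:exp} and \eqref{e:pen} to it and let its weight tend to zero. This yields
\[
\|B(u-\lo)-P_Kz(y)\|\le C\big(\|z(y)\|^2+\omega(y)\big).
\]
Combining this with \eqref{e:pen} for $\varphi$ proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{l:lcp}}
\begin{proof}
The matrix $M=B^TB+bH$ is positive definite. First fix an index set $S$, and let $v\in\R^S$ solve $[Mv]_S=[B^Te+bf]_S$. We show that
\begin{equation}\label{e:face}
\|v\|\le C(\|e\|+\|f\|).
\end{equation}
Write $v=u+w$, where $w\in\R^S\cap\ker B$ and $u\in\R^S$ is orthogonal to this subspace. Then $\|Bu\|\ge c\|u\|$. Multiplying the equation by $w$ and dividing by $b$ gives $w^THw=w^Tf-w^THu$. So $\|w\|\le C(\|f\|+\|u\|)$. Multiplying the equation by $v$ gives
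\[
\|Bu\|^2\le\|Bu\|\,\|e\|+\|f\|\,\|v\|\le C\|u\|(\|e\|+\|f\|)+C\|f\|^2 .
\]
These bounds prove \eqref{e:face}. The constant does not depend on $b$, and there are finitely many sets $S$.

Put $q_s=\nu-Mx+s(B^Te+bf)$ for $s\in[0,1]$. Let $x(s)$ be the unique minimizer of $\frac12u^TMu+q_s^Tu$ over $u\succeq0$. By complementarity, $x(0)=x$ and $x(1)=x'$.

For each $S$, let $x^S(s)\in\R^S$ solve $[Mx^S(s)+q_s]_S=0$. This function is affine in $s$, and its slope is bounded by \eqref{e:face}. We have $x(s)=x^S(s)$ exactly when $x^S(s)\succeq0$ and $Mx^S(s)+q_s\succeq0$. These linear inequalities define a closed interval of values of $s$, possibly empty. The finitely many intervals cover $[0,1]$, since one may take for $S$ the support of $x(s)$. Summing the increments between their consecutive endpoints proves the lemma.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:tight} and~\ref{t:law}}
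Both proofs combine Proposition~\ref{p:local} with the following description of $\Ls$, proved in the next subsection.

\begin{lem}\label{l:noise}
Let $\theta^t=o(t)$. Then $\omega(\ms)=\kappa+O_{cp}(\ell_t/\sqrt t)$ and $\omega(\Ls)=O_{cp}(n_t/t)$. Moreover, there are $\xi^t$, standard Gaussian given $\F$ for all large $t$, such that
\[
\sqrt t\,z(\Ls)=\widetilde Z^t+O_{cp}\big(\ell_t^2/\sqrt t+(\theta^t)^2/t^{3/2}\big).
\]
\end{lem}

In particular $\Ls-\Lambda^*=o_{cp}(1)$. Also, almost surely $Y^t/t\to\Lambda^*$ and $\omega(Y^t/t)=0$. So Proposition~\ref{p:local} applies to $Y^t/t$ and $\Ls$, with $b=\beta^t/t$, on events whose conditional probability tends to one. We also note that
\begin{equation}\label{e:amgm}
2\theta^t\ell_t/t\le\ell_t^2/\sqrt t+(\theta^t)^2/t^{3/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:law}]
Lemma~\ref{l:noise} gives $z(\Ls)=O_{cp}(\ell_t/\sqrt t+\theta^t/t)$. With \eqref{e:amgm} it follows that
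\[
\sqrt t\,\big(\|z(\Ls)\|^2+b^2+\omega(\Ls)\big)=O_{cp}(r_t).
\]
The same expression for $Y^t/t$ is $O(r_t)$ almost surely. Part (i) follows from Proposition~\ref{p:local}(ii), since $P_K$ is Lipschitz. Part (ii) follows from \eqref{e:exp}, the homogeneity of $\Psi$ and Proposition~\ref{p:local}(iv).

In the setting of (iii), part (i) gives
\[
\sqrt t\,B(\ls-\lh)=P_K(Z^t+\xi^t)-P_KZ^t+o_{cp}(1).
\]
If $K$ is a subspace, the right-hand side is $P_K\xi^t+o_{cp}(1)$.

Conversely, suppose that a non-random limit exists. Let $f$ be bounded and Lipschitz, and let $\xi$ be standard Gaussian. The function $z\mapsto\mathbb Ef(P_K(z+\xi)-P_Kz)$ is continuous, and its value at $Z^t$ tends to a constant. The limit law of $Z^t$ has full support, so this function is constant. Hence $P_K(z+\xi)-P_Kz$ has the law of $P_K\xi$ for every $z$, and so lies in $K$ almost surely. By continuity, $P_K(z+v)-P_Kz\in K$ for all $z,v$. Taking $z\in K$ and $v=-z$ gives $-z\in K$. Thus $K$ is a subspace.
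\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tight}]
Part (i) follows from Proposition~\ref{p:local}(i) and Lemma~\ref{l:noise}. Since $\theta^t=O(\sqrt t)$, the same lemma gives
\begin{equation}\label{e:close}
\|z(\Ls)-z(Y^t/t)\|+\omega(\Ls)=O_{cp}(t^{-1/2}).
\end{equation}
Together with \eqref{e:lip} this proves (iii).

In (ii), the rows in $I_0$ are covered by (i), because $n_t=O(\sqrt t)$. Consider the rows in $I_1$. If $\beta^t=O(\sqrt t)$, then $r_t+\beta^t/\sqrt t=O(1)$. Theorem~\ref{t:law}(i) gives
\[
\sqrt t\,\|B(\ls-\lh)\|\le\|\widetilde Z^t-Z^t\|+O_{cp}(1)=O_{cp}(1).
\]
If instead $n_t=O(1)$, then for large $t$, by \eqref{e:close} and Lemma~\ref{l:noise},
\[
t\big\|\sqrt{\Ls}-\sqrt{Y^t/t}\big\|^2\le Ct\|z(\Ls)-z(Y^t/t)\|^2+t\,\omega(\Ls)=O_{cp}(1).
\]
Lemma~\ref{l:hell} gives $a_i^T\ls/a_i^T\lh=1+O_{cp}(t^{-1/2})$ for $i\in I_1$. Since $a_i^T\lh\to\mu_i^*$, part (ii) follows.

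It remains to prove optimality. Take a sequence of times tending to infinity along which $\theta^t/\sqrt t\to\infty$. By Fatou's lemma, an $O_{cp}$ bound implies the corresponding bound in unconditional probability along this sequence. So it suffices to show that $\sqrt t\,\|A(\ls-\lh)\|\to\infty$ in probability.

Let $\kappa>0$. Given $Y^t$ and $\ms$, the variable $(t+\theta^t)\omega(\Ls)$ has the law $\Gamma(\theta^t\omega(\ms))$. Hence $t\omega(\Ls)/\theta^t\to\kappa$ in probability. By Proposition~\ref{p:local}(i), $\|A_{I_0}(\ls-\lh)\|\ge c\,\theta^t/t$ with probability tending to one.

Let $\kappa=0$. Then $r_t+\beta^t/\sqrt t=o(\theta^t/\sqrt t)$ along the sequence. Theorem~\ref{t:law}(i) gives $(t/\theta^t)B(\ls-\lh)\to P_Kz(m^*)\ne0$ in probability. In both cases the claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{l:noise}}
\begin{proof}
The vector $G'/t$ vanishes on $I_0$. By Chebyshev's inequality and the law of the iterated logarithm, $G'/t-\Lambda^*=O_{cp}(\ell_t/\sqrt t)$. Apply Lemma~\ref{l:hell} to $\AM$ with $b=0$, $y=\Lambda^*$ and $y'=G'/t$. It gives
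\[
(\ms-m^*)_{I_1}=O_{cp}(\ell_t/\sqrt t).
\]
The claim about $\omega(\ms)$ now follows from \eqref{e:mass}.

Put $\tau=\theta^t/(t+\theta^t)$, $k=Y^t+\theta^t\ms$ and
\[
\overline y=k/(t+\theta^t)=(1-\tau)Y^t/t+\tau\ms .
\]
Given $Y^t$ and $\ms$, the mean of $\omega(\Ls)$ is $\tau\omega(\ms)$. Markov's inequality gives $\omega(\Ls)=O_{cp}(n_t/t)$.

For large $t$ we have $k_i\ge Y_i^t\ge ct$ for $i\in I_1$. Define $\xi_i^t=\Phi^{-1}(F_{k_i}(G_i))$. Given $\F$ and $\ms$, these variables are independent and standard normal. Put $X_i=(G_i-k_i)/\sqrt{k_i}$. The Berry--Esseen bound gives $|\Phi(X_i)-\Phi(\xi_i^t)|\le C/\sqrt t$. Both variables are conditionally tight, so $X_i=\xi_i^t+O_{cp}(t^{-1/2})$. Now
\[
\sqrt t\,z_i(\Ls)=(1-\tau)Z_i^t+\sqrt t\,\tau z_i(\ms)+\sqrt{(1-\tau)\overline y_i/\Lambda_i^*}\;X_i .
\]
The three terms on the right are, respectively,
\[
Z_i^t+O(\tau\ell_t),\qquad
\frac{\theta^t}{\sqrt t}z_i(m^*)+O_{cp}\Big(\tau\ell_t+\frac{(\theta^t)^2}{t^{3/2}}\Big),\qquad
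\xi_i^t+O_{cp}\Big(\tau+\frac{\ell_t}{\sqrt t}\Big).
\]
Since $\tau\le\theta^t/t$, inequality \eqref{e:amgm} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:conj}}
\begin{proof}
In the well-specified case $\mu^*=\Lambda^*_{I_1}$, $B_i=a_i/\sqrt{\Lambda_i^*}$, and $J$ is the complement of $J_0$. Fix a trajectory with $\|Z^t\|=O(\ell_t)$. For a family $\lambda=\lambda^t\succeq0$ write $y=Y^t/t$, $\mu=A\lambda$ and
\[
W=\sum_{i\in I_1}\Big(\frac{y_i}{\mu_i}-1\Big)a_i,\qquad v=(\mu-\Lambda^*)_{I_1}.
\]
If $v=O(\ell_t/\sqrt t)$, then replacing the denominators $\mu_i$ in $W=\sum(y_i-\mu_i)a_i/\mu_i$ by $\Lambda_i^*$ gives
\begin{equation}\label{e:score}
\sqrt t\,W=B^T\big(Z^t-\sqrt t\,B(\lambda-\lo)\big)+O(\ell_t^2/\sqrt t).
\end{equation}

Suppose that $\lambda$ satisfies \eqref{e:H}. Then $W=O(t^{-1/2})$ and $t\PV\lambda\to0$. We first check that $v=O(\ell_t/\sqrt t)$. From $W^T\lambda=\sum_{i\in I_1}(y_i-\mu_i)$ we get
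\[
c\|\lambda\|\le\sum_i\mu_i\le C+o(1)\|\lambda\|,
\]
so $\lambda$ is bounded. Summing the coordinates of $W$ shows that the ratios $y_i/\mu_i$ are bounded. Hence $\mu_i$, $i\in I_1$, stay away from zero. Choose $h$ with $A_{I_1}h=v$ and $\|h\|\le C\|v\|$. Then
\[
\sum_{i\in I_1}\frac{v_i^2}{\mu_i}=\sum_{i\in I_1}\frac{(y_i-\Lambda_i^*)v_i}{\mu_i}-W^Th,
\]
and so $v=O(\|y-\Lambda^*\|+\|W\|)=O(\ell_t/\sqrt t)$.

Let $\Pi$ be the orthogonal projector onto $\Ran B$. Since $B^T$ is injective on $\Ran B$, formula \eqref{e:score} gives
\begin{equation}\label{e:nec}
\sqrt t\,B(\lambda-\lo)=\Pi Z^t+O(1).
\end{equation}
As $\lambda-\PV\lambda-\lo\in T$, the distance from $\Pi Z^t$ to $K$ stays bounded.

If $K\ne\Ran B$, there is a non-random unit vector $e\in\Ran B$ with $e^Tx\le0$ for all $x\in K$. Then $\limsup e^TZ^t<\infty$. By the law of the iterated logarithm this happens only on a null set, and the null set does not depend on the family $\lambda$. This proves (i).

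If $K=\Ran B$, then $P_K=\Pi$. By Proposition~\ref{p:local}(i),(ii), the pMLE satisfies \eqref{e:nec} and $\PV\lh=0$ for large $t$. So it is strongly consistent on $\mathcal U\oplus\mathcal V$, and $v=O(\ell_t/\sqrt t)$. Now \eqref{e:score} gives \eqref{e:H}. The last claim of (ii) follows because both $\lsc$ and $\lh$ satisfy \eqref{e:nec} and $t\PV\lambda\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:cover}}
Below $Z$ and $\xi$ are independent standard Gaussian vectors. The next lemma is a Gaussian instance of the factor-two bound for posterior predictive and Markov chain $p$-values; see \cite{Me,BC,BR}. We include the short proof.

\begin{lem}\label{l:exch}
Let $f$ be measurable and positively homogeneous of degree one. Put $\pi(z)=P(f(z+\xi)\ge\sqrt2f(z))$. Then $P(\pi(Z)\le u)\le2u$ for all $u\ge0$.
\end{lem}

\begin{proof}
Let $Z'=(Z+\xi)/\sqrt2$ and $Q=\{\pi\le u\}$. By homogeneity, $\pi(Z)=P(f(Z')\ge f(Z)\mid Z)$. The pair $(Z,Z')$ has the joint law of the vectors
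\[
2^{-1/4}X_0+(1-2^{-1/2})^{1/2}X_l,\qquad l=1,2,
\]
where $X_0,X_1,X_2$ are independent and standard Gaussian. These two vectors are independent and identically distributed given $X_0$. Jensen's inequality and symmetry give
\begin{align*}
P(Z\in Q)^2&\le P(Z\in Q,\ Z'\in Q)\\
&\le2P\big(Z\in Q,\ f(Z')\ge f(Z)\big)\le2u\,P(Z\in Q).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cover}]
(i) We first find a Lipschitz, positively homogeneous function $f$ such that
\begin{equation}\label{e:f}
\sqrt t\,\rho(\lh-\lo)=f(Z^t)+o(1)\ \text{ a.s.},\qquad \sqrt t\,\rho(\ls-\lo)=f(Z^t+\xi^t)+o_{cp}(1).
\end{equation}
Under Assumption~\ref{a:smooth} take $f(z)=\rho(R(P_Kz))$, and use Theorem~\ref{t:law}(ii) and Proposition~\ref{p:local}(iv).

If $\rho$ vanishes on $\ker A$, let $B^-:B\R^J\to\R^J$ be a linear right inverse of $B$. Then $\rho(h)=\rho(B^-Bh)$ for $h\in\R^J$. By Proposition~\ref{p:local}(i) and Lemma~\ref{l:noise}, the coordinates outside $J$ vanish for $\lh$ and are $o_{cp}(1)$ for $\sqrt t\,\ls$. So Theorem~\ref{t:law}(i) gives \eqref{e:f} with $f(z)=\rho(B^-P_Kz)$.

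Fix $\alpha'>\alpha$ and put $\delta=\varepsilon/5$. By Fatou's lemma the set
\[
\mathcal O=\big\{z:P\big(f(z+\xi)>\sqrt2f(z)-\delta\big)>\alpha'\big\}
\]
is open. It contains $\{\pi>\alpha'\}$. The portmanteau theorem and Lemma~\ref{l:exch} give $\liminf P(Z^t\in\mathcal O)\ge1-2\alpha'$.

By \eqref{e:f} and the triangle inequality,
\[
\sqrt t\,\rho(\ls-\lh)\ge f(Z^t+\xi^t)-f(Z^t)-o_{cp}(1).
\]
Hence, almost surely for all large $t$, the inclusion $Z^t\in\mathcal O$ implies
\[
P\Big(\rho(\ls-\lh)\ge(\sqrt2-1)\rho(\lh-\lo)-2\delta/\sqrt t\ \Big|\ \F\Big)>\alpha .
\]
In that case $q_\alpha^t\ge(\sqrt2-1)\rho(\lh-\lo)-2\delta/\sqrt t$. Multiply by $1+\sqrt2$ and note that $2(1+\sqrt2)\delta<\varepsilon$. We obtain $\lo\in\mathcal C^t(1+\sqrt2,\varepsilon)$. Letting $\alpha'\downarrow\alpha$ proves (i).

(ii) Take the block-diagonal model made of $N$ copies of \eqref{e:ex}, and let $\rho(h)=|\sum_{l=1}^Nh_{l,3}|$. Here $\lo=\lambda_*$ and $B=A$. In each block we have $K=\{x:x_1\ge x_2\}$ and
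\[
h_3=5\big((Bh)_1-(Bh)_2\big),\qquad (P_Kz)_1-(P_Kz)_2=(z_1-z_2)_+ .
\]
Put $f(z)=5\sum_l(z_{l,1}-z_{l,2})_+$. By Theorem~\ref{t:law}(i), in unconditional law,
\[
\sqrt t\,\rho(\lh-\lambda_*)\to f(Z),\qquad \sqrt t\,\rho(\ls-\lh)\to|f(Z+\xi)-f(Z)| .
\]
Let $a=5\,\mathbb E(Z_{1,1}-Z_{1,2})_+>0$. As $N\to\infty$, the law of large numbers gives $f(Z)/N\to a$ and $f(Z+\xi)/N\to\sqrt2a$ in probability.

Choose $u>\sqrt2-1$ with $cu<1$. Markov's inequality gives
\[
P(\sqrt t\,q_\alpha^t>uaN)\le\alpha^{-1}P\big(\sqrt t\,\rho(\ls-\lh)>uaN\big).
\]
Therefore
\[
\limsup_{t\to\infty}P\big(\lambda_*\in\mathcal C^t(c,\varepsilon)\big)\le P\big(f(Z)\le cuaN+\varepsilon\big)+\alpha^{-1}P\big(|f(Z+\xi)-f(Z)|\ge uaN\big).
\]
Both terms tend to zero as $N\to\infty$.
\end{proof}

\end{document}
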